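\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bt}{\bar\tau}
\newcommand{\I}{\mathsf{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sd}{sd}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{How Far Momentum Compensation Can Go: Tight Rates for Stationary Coordinate Methods with Delay and Independent Sampling}
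\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum compensation, due to Fang, Huang and Lin, accelerates asynchronous coordinate descent, but its guarantee is $\tau$ times slower than the serial one when the delay is $\tau$. We determine how much of this loss can be removed by a stationary method, that is, a linear recurrence with constant coefficients and any number of buffers. The objective is an $\ell_2$-regularized convex function whose smoothness matrix has diagonal at most $L_c$ and norm at most $L$. Each update samples each coordinate independently with probability $1/n$, and $2(\tau+1)\le n$. Among guarantees that are uniform in the dimension and the initial state, the best time constant is
\[
\Theta\big(n\sqrt{L_c/\mu}+n^{1/4}(\tau+1)^{3/4}\sqrt{L/\mu}\big),
\]
where $\mu\le L_c$ is the regularization weight. On quadratics the second term drops to $(\tau+1)\sqrt{L/\mu}$, so quadratics are polynomially easier than general convex functions for this whole class of methods. Our matching algorithm also works with one coordinate per update in dimension $n$, a setting that the general lower bound does not cover. There it keeps the serial rate, up to a constant, for $\tau\le n^{1/3}$ without any sparsity. The original method loses a factor of order $\sqrt\tau$ in the worst case, whatever its constant parameters.
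\end{abstract}

\section{Introduction}
Asynchronous algorithms let threads work without waiting for each other. The price is that a partial derivative is evaluated at a point that misses the last $\tau$ updates. Accelerated methods are especially sensitive to this, because momentum moves the iterate a long way in the meantime. Fang, Huang and Lin~\cite{FHL} proposed to evaluate the derivative where the momentum is predicted to carry the iterate. They called this \emph{momentum compensation}, and used it to accelerate gradient descent, coordinate descent (AASCD) and SVRG. For $n$ coordinates, coordinate Lipschitz constant $L_c$ and strong convexity $\mu$, their bound for AASCD is $O(n\tau\sqrt{L_c/\mu}\log(1/\epsilon))$ updates. This is $\tau$ times the serial bound, so it certifies no gain from parallelism.

\begin{table}[t]
\centering\small
\caption{Time constants, i.e., updates per constant-factor decrease of the error. Here $\bt=\tau+1\le n/2$, $\kappa=L/\mu$ and $\kappa_c=L_c/\mu$. `S' is the single scheme and `I' the independent scheme of Section~\ref{sec:pre}. Our results use Assumption~\ref{ass} and Definition~\ref{def:rate}.}
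\label{tab}
\begin{tabular}{|l|c|c|}\hline
Method & Time constant & Setting\\\hline\hline
APCG \cite{APCG} & $O(n\sqrt{\kappa_c})$ & S, $\tau=0$\\\hline
AASCD \cite{FHL} & $O(n\bt\sqrt{\kappa_c})$ & S, $\tau\le\sqrt n$\\\hline
A2BCD \cite{A2BCD} & $O(n\sqrt{\kappa_c})$ & S, $\tau\lesssim n^{1/2}\kappa^{-1/4}(L_c/L)^{3/4}$\\\hline
ACD, batches of size $\bt$ \cite{HR} & $O(n\sqrt{\kappa_c}+n^{1/2}\bt^{1/2}\sqrt\kappa)$ & S, synchronous\\\hline\hline
AASCD, any constants (Thm.~\ref{th:aascd}) & $\Omega(n^{1/2}\bt^{1/2}\sqrt\kappa)$ & S or I\\\hline
All stationary (Cor.~\ref{cor:low}) & $\Omega(n\sqrt{\kappa_c}+n^{1/4}\bt^{3/4}\sqrt\kappa)$ & I\\\hline
MMC (Thm.~\ref{th:up}) & $O(n\sqrt{\kappa_c}+n^{1/4}\bt^{3/4}\sqrt\kappa)$ & S or I\\\hline
Best stationary (Cor.~\ref{cor:tight}) & $\Theta(n\sqrt{\kappa_c}+\bt\sqrt\kappa)$ & I, quadratics only\\\hline
\end{tabular}
\end{table}

For full gradients the cost of delay is now understood. Let $\kappa=L/\mu$ be the condition number. Arjevani, Shamir and Srebro~\cite{ASS} proved a lower bound of order $\tau\sqrt\kappa$ using quadratics. G\"urb\"uzbalaban et al.~\cite{DREAM} recently attained this order for large $\kappa$, on all smooth strongly convex functions, with a constant-coefficient momentum method. So with full gradients neither constant coefficients nor non-quadratic objectives change the order of the rate.

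For coordinate methods the published bounds leave a gap, as Table~\ref{tab} shows. Hannah, Feng and Yin~\cite{A2BCD} and Cole and Tao~\cite{CT} recover the serial rate when the delay is small and the coordinates are weakly coupled. The former also prove a lower bound of the serial order, which does not grow with $\tau$. For strong coupling, the best published bound that we know comes from synchronous minibatches~\cite{FR,HR}, and its delay term is $\sqrt{n\tau\kappa}$. The delay term inherited from full gradients is only $\tau\sqrt\kappa$.

We ask how far the approach of~\cite{FHL} can be pushed. We keep its single loop, its fresh random coordinates and its constant coefficients, and we allow any number of momentum buffers and any linear compensation rule. Two things make the question hard.
\begin{itemize}
\item Lower bounds for stationary methods usually come from quadratics~\cite{ASSh}. Here quadratics give the wrong exponent.
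\item Cyclic counterexamples such as those of~\cite{LRP,GTD} are built for one deterministic recurrence. We need an example for recurrences of every order, and it has to be fixed before the coordinates are sampled.
\end{itemize}
Our contributions, under the assumptions of Section~\ref{sec:pre}, are the following.
\begin{itemize}
\item[1.] Under independent sampling, every stationary method has time constant $\Omega(n^{1/4}(\tau+1)^{3/4}\sqrt\kappa)$. A method that is faster on quadratics grows exponentially, for any prescribed time, on some convex function of large dimension from some initial state.
\item[2.] A stationary method with logarithmically many buffers matches the lower bound up to an absolute constant. It also works with one coordinate per update, and it improves the minibatch delay term by a factor $(n/(\tau+1))^{1/4}$.
\item[3.] No constant parameters for AASCD improve on the minibatch delay term. On quadratics, a stationary method reaches the full-gradient term $(\tau+1)\sqrt\kappa$.
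\end{itemize}
We make no claim about methods whose coefficients vary in time. The general lower bound also does not cover one coordinate per update, or a single prescribed initial state.

Our tools come from robust control. The upper bound uses Zames--Falb multipliers~\cite{ZF,LRP} in their non-causal, exponentially weighted form~\cite{Free,MSE}, and the homotopy argument of~\cite{MR}. The hard function is a smoothed convex interpolant~\cite{THG} of spirals, in the spirit of the circles in~\cite{GTD}. The alternative between a multiplier and a counterexample is known for deterministic systems~\cite{SC,KS}, and function-theoretic rate bounds on quadratics appear in~\cite{UPS}. What we add is a way for sampling noise to drive the counterexample, and a bound on all multipliers through their Wiener--Hopf factors.

\section{Preliminaries and Notations}\label{sec:pre}
We consider the strongly convex composite problem of~\cite{FHL} with a quadratic regularizer,
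\[
\min_{\x\in\R^d}F(\x)=f(\x)+\tfrac\mu2|\x|^2 ,
\]
and denote its minimizer by $\x^*$. Here $|\cdot|$ is the Euclidean or Frobenius norm, $|\x|_M^2$ is the quadratic form of $M$, and $\odot$ is the entrywise product. Throughout,
\[
0<\mu\le L_c\le L,\qquad\kappa=L/\mu,\qquad\bt=\tau+1\le n/2,\qquad
T_*=n\sqrt{L_c/\mu}+n^{1/4}\bt^{3/4}\sqrt\kappa .
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We use the smoothness assumption of~\cite{HR}.

\begin{assumption}\label{ass}
The function $f$ is convex and differentiable. There is a matrix $0\preceq M\preceq LI$ with all $M_{ii}\le L_c$ such that $f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac12|\y-\x|_M^2$ for all $\x,\y$.
\end{assumption}

Let $\mathcal F$ be the set of these functions and $\mathcal Q$ the set of its quadratic members. Update $k$ uses a fresh mask $\bet_k\in\{0,n\}^d$ whose entries have mean one. There are two schemes:
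\begin{itemize}
\item Single scheme: $d=n$, and one uniformly random entry is nonzero, as in~\cite{FHL}. Since $\operatorname{tr}M\le nL_c$, we take $L\le nL_c$ in this scheme.
\item Independent scheme: $d$ is arbitrary, and each entry is nonzero independently with probability $1/n$. Here $\mathcal F$ and $\mathcal Q$ contain functions of every dimension.
\end{itemize}
In both schemes $n$ updates make one pass over the coordinates on average.

\begin{definition}\label{def:method}
A \emph{stationary method with delay $\tau$} keeps a state $\X_k\in\R^{m\times d}$, whose rows are its buffers, and iterates
\begin{equation}\label{eq:method}
\w_k=C\X_k,\qquad \X_{k+1}=A\X_k+B\big[\bet_k\odot(\nabla f(\w_k)+E\X_k)\big].
\end{equation}
The matrices $A\in\R^{m\times m}$, $B\in\R^{m\times1}$ and $C,E\in\R^{1\times m}$ satisfy, for some $e\in\R^{m\times1}$,
\begin{equation}\label{eq:struct}
CA^jB=0\quad(0\le j<\tau),\qquad Ae=e,\qquad Ce=1,\qquad Ee=\mu .
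\end{equation}
The number $m$ and the matrices may depend on $(n,\tau,\mu,L_c,L)$ in any way.
\end{definition}

The first condition in Eq.~\eqref{eq:struct} says that $\w_k$ does not use the last $\tau$ updates. The method can therefore be run with any delays up to $\tau$ once the update order is fixed, as in~\cite{FHL}. The other conditions make $e\x^*$ a fixed point. The choice $E=\mu C$ gives the methods that sample $\nabla F$, such as A2BCD and ACD with uniform sampling. Other choices of $E$ allow a proximal step on the regularizer.

\begin{definition}\label{def:rate}
A method has \emph{rate} $r\in(0,1)$, or \emph{time constant} $1/r$, on a set of functions if there is $\Gamma<\infty$ such that
\[
\E|\X_k-e\x^*|^2\le\Gamma(1-r)^{2k}|\X_0-e\x^*|^2
\]
for every $f$ in the set, every $\X_0$ and every $k$. The factor $\Gamma$ may depend on the method and on $(n,\tau,\mu,L_c,L)$, but not on $f$ or $d$.
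\end{definition}

\section{Lower Bounds}
\subsection{AASCD}
With a constant delay and the quadratic regularizer, the iteration analyzed in the supplement of~\cite{FHL} is
\begin{equation}\label{eq:aascd}
\begin{aligned}
\w_k&=\z_{k-\tau}+\pi(\x_{k-\tau}-\z_{k-\tau}),\\
\z_{k+1}&=\z_k-\alpha\,\bet_k\odot(\nabla f(\w_k)+\mu\z_k),\qquad\alpha=\frac{\gamma}{n(n\theta+\gamma\mu)},\\
\x_{k+1}&=(1-\theta)\x_k+\theta\z_k+n\theta(\z_{k+1}-\z_k).
\end{aligned}
\end{equation}
Momentum compensation is the choice $\pi=(1-\theta)^{\tau+1}$, and a smaller $\pi$ looks further ahead. This is a stationary method whose state consists of $\x_k$, $\z_k$ and the pending query points. All proofs are in Section~\ref{sec:supp}.

\begin{theorem}\label{th:aascd}
Let $\gamma>0$, $0<\theta\le1/n$ and $0\le\pi\le1$. In either scheme, if iteration~\eqref{eq:aascd} has rate $r$ on $\mathcal Q$, then $1/r\ge\frac18\sqrt{n\bt\kappa}$.
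\end{theorem}

For $L=nL_c$ this is $\frac18n\sqrt{\bt L_c/\mu}$. So retuning AASCD can at best turn its factor $\tau$ into $\sqrt\tau$.

\subsection{General Stationary Methods}
\begin{theorem}\label{th:low}
In the independent scheme, let a stationary method with delay $\tau$ have rate $r$ on $\mathcal Q$.
\begin{itemize}
\item[(a)] We have $1/r\ge\max\{\frac16n\sqrt{L_c/\mu},\ \frac15\bt\sqrt\kappa\}$.
\item[(b)] Suppose that $1/r<\frac1{100}n^{1/4}\bt^{3/4}\sqrt\kappa$. Then there is $c>0$ such that, for every $K$, some $f\in\mathcal F$ with $\x^*=\mathbf 0$ and some $\X_0\ne\mathbf 0$ give
\[
\E|\w_K|^2\ge c\,(1+r)^{2K}|\X_0|^2 .
\]
The dimension of $f$ may depend on $K$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:low}
In the independent scheme, a stationary method with delay $\tau$ and rate $r$ on $\mathcal F$ has $1/r\ge T_*/106$.
\end{corollary}

Informally, the example is a feedback loop. Sampling noise is proportional to the gradient, and it accumulates in directions of low curvature. The function uses the growth of this noise to push the remaining directions along a winding valley. A delayed method follows the valley only by running into its walls. This produces large gradients, and hence more noise.

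\section{MMC}
\subsection{Multiscale Momentum Compensation}
To break this loop as far as possible, we extrapolate the gradient on a geometric range of time scales. We also look ahead by a multiple of the delay, as~\cite{DREAM} does for full gradients. The use of several momentum buffers appears in~\cite{AggMo}. We call the result Multiscale Momentum Compensation (MMC).

Let $c_0>0$ be a small absolute constant, and put
\begin{equation}\label{eq:par}
r=\frac{c_0^2}{T_*},\qquad\rho=1-r,\qquad J=\Big\lfloor\log_4\frac n\bt\Big\rfloor,\qquad\omega_j=\frac{3^jc_0}n,\qquad\omega_*=\frac{4^Jc_0}n .
\end{equation}
For a sequence $\uu$, let $\I_\omega[\uu]_k=(\uu_k+\rho\,\I_\omega[\uu]_{k-1})/(1+\omega)$. Each such accumulator is one buffer. Algorithm~\ref{alg} uses $2J+5$ of them, besides the pending query points. Its lines 2--4 form a stable linear filter from $\uu$ to $\w$. We choose $\beta>0$ so that the steady response of this filter to a constant $\uu$ is $-\uu/\mu$. The filter is written out in Eq.~\eqref{eq:H}.

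\begin{algorithm}[h]
\caption{MMC}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} the parameters in Eq.~\eqref{eq:par} and $\beta$. Set all buffers and $\w_0,\dots,\w_\tau$ to $\mathbf 0$.
\STATE \textbf{for} $k=0$ \textbf{to} $K-1$ \textbf{do}
\STATE 1\quad $\uu_k=\bet_k\odot\nabla F(\w_k)-\mu\w_k$.
\STATE 2\quad $\y_k=\uu_k+\sum_{j=0}^J2^j\big(\uu_k-\omega_j\I_{\omega_j}[\uu]_k\big)$.
\STATE 3\quad $\vv_k=\I_r[\y]_k+\sum_{j=0}^J(3/4)^j\,\I_{\omega_j}[\y]_k+\I_{\omega_*}[\y]_k$.
\STATE 4\quad $\w_{k+\bt}=-(\beta\rho^{\bt}/\omega_*)\big(\vv_k+(\omega_*-2r)\I_{2r}[\vv]_k\big)$.
\STATE \textbf{end for}
\STATE \textbf{Output} $\w_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}
\begin{theorem}\label{th:up}
If $c_0$ is a sufficiently small absolute constant, then in either scheme Algorithm~\ref{alg} is a stationary method with delay $\tau$ and rate $r=c_0^2/T_*$ on $\mathcal F$. From the zero state it satisfies
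\[
\E|\w_K-\x^*|^2\le(n\kappa)^{O(1)}(1-r)^{2K}|\x^*|^2 .
\]
\end{theorem}

\begin{theorem}\label{th:quad}
In Algorithm~\ref{alg}, put $\y_k=\uu_k$, keep only the term $j=0$ of the sum in line 3, and take $r=c_0^2/(n\sqrt{L_c/\mu}+\bt\sqrt\kappa)$, with $\beta$ normalized as before. If $c_0$ is a sufficiently small absolute constant, this method has rate $r$ on $\mathcal Q$ in either scheme.
\end{theorem}

\begin{corollary}\label{cor:tight}
In the independent scheme, the best time constant of a stationary method with delay $\tau$ is $\Theta(T_*)$ on $\mathcal F$, and $\Theta(n\sqrt{L_c/\mu}+\bt\sqrt\kappa)$ on $\mathcal Q$.
\end{corollary}

When $L/L_c\ge(n/\bt)^2$, the two differ by a factor of order $(n/\bt)^{1/4}$. This includes $\tau=0$, which is synchronous minibatch coordinate descent.

\section{Applications}
Consider regularized risk minimization, $f(\x)=\sum_j\ell_j(\langle\mathbf a_j,\x\rangle)$ on $\R^n$, with convex $1$-smooth losses. Assumption~\ref{ass} holds with $M$ equal to the Gram matrix of the $n$ features. For dense and correlated features, $L$ can be as large as $nL_c$. Even then, Theorem~\ref{th:up} reaches $\E F(\w_K)-F(\x^*)\le\epsilon\mu|\x^*|^2$, for $0<\epsilon\le1$, in the single scheme with
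\[
O\Big(\big(n+(n\bt)^{3/4}\big)\sqrt{L_c/\mu}\,\log(n\kappa/\epsilon)\Big)
\]
partial derivatives. The time constant has the serial order for all $\tau\le n^{1/3}$. For $L\asymp nL_c$, the earlier bounds in Table~\ref{tab} have this property only when $\tau=O(1)$. We count partial derivatives only, and not the arithmetic on the buffers.

\section{Supplementary Materials}\label{sec:supp}
Section~\ref{sec:plow} proves Theorem~\ref{th:low}, and Section~\ref{sec:paascd} proves Theorem~\ref{th:aascd}. Sections~\ref{sec:pup} and~\ref{sec:pquad} prove the upper bounds.

\subsection{General Stationary Methods}\label{sec:plow}
Put $\rho=1-r$, $q=1+r$, $z_1=1+2r$ and $z_2=1+1/\bt$. For $\lambda\ge0$ let $E_\lambda=E+\lambda C$ and $A_\lambda=A+BE_\lambda$. Define
\[
H(z)=-C(zI-A_0)^{-1}B,\qquad P=H+\frac1L,\qquad S_\lambda(z)=1+E_\lambda(zI-A_\lambda)^{-1}B .
\]
We use Harnack's inequality in the following form. If $U\ge0$ is harmonic on $\{|z|>R\}\cup\{\infty\}$, then
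\begin{equation}\label{eq:harnack}
U(y)\ge\frac{x-R}{y-R}\,U(x)\qquad(R<x\le y).
\end{equation}

\step{Outline of the Proof:}\\
Step 1: By testing on quadratics, we obtain part (a) and
\begin{equation}\label{eq:three}
r\le\frac1n,\qquad P(z_1)\ge\frac1{9\mu},\qquad0<P(z_2)\le\frac9L,\qquad S_0(z_2)\ge\frac25 .
\end{equation}
Step 2: We drive the method with growing spirals and compute the noise that they generate.\\
Step 3: If some mixture of spirals satisfies the convexity inequalities, we build the function in part (b).\\
Step 4: If no mixture does, we obtain a multiplier and factor it.\\
Step 5: We show that the multiplier forces $1/r\ge\frac1{100}n^{1/4}\bt^{3/4}\sqrt\kappa$.

\step{Proof of step 1:}
For $0\le\lambda\le L$ and $d\ge L/L_c$, the function $f(\x)=\frac\lambda{2d}(\sum_ix_i)^2$ lies in $\mathcal Q$. On it, the expected average of the columns of $\X_k$ evolves by $A_\lambda$. So $A_\lambda$ has spectral radius at most $\rho$, and
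\[
Q_\lambda(z):=1+\lambda H(z)=\frac{\det(zI-A_\lambda)}{\det(zI-A_0)}
\]
is analytic and nonzero for $|z|>\rho$, including at $\infty$. If $Q_\lambda(z)$ were negative, then $Q_{\lambda'}(z)=0$ for some $\lambda'\in(0,\lambda)$. Hence $\sqrt{Q_\lambda}$ is analytic with positive real part, and it is real on the real axis.

By Eq.~\eqref{eq:struct}, $(I-A_0)e=-\mu B$, so $H(1)=1/\mu$. Eq.~\eqref{eq:harnack} then gives
\begin{equation}\label{eq:Qlow}
Q_\lambda(z)\ge\frac\lambda\mu\Big(\frac r{z-\rho}\Big)^2\qquad(z\ge1).
\end{equation}
In particular $P(z_1)=Q_L(z_1)/L\ge1/(9\mu)$. Eq.~\eqref{eq:struct} also gives $CA_0^jB=0$ for $j<\tau$. So $(\sqrt{Q_L}-1)/(\sqrt{Q_L}+1)$ is bounded by one and vanishes to order $\bt$ at $\infty$. By the Schwarz lemma, its modulus at $z_2$ is at most $z_2^{-\bt}\le1/2$. Thus $0<Q_L(z_2)\le9$.

Next take $d=1$ and $f(x)=\lambda x^2/2$ with $0\le\lambda\le L_c$. With probability $(1-1/n)^k$ the first $k$ masks vanish, and then $\X_0=e$ gives $\X_k=e$. Hence $\rho^2\ge1-1/n$, and so $r\le1/n$. The second moment of the state evolves by
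\[
\mathcal L_\lambda(\Sigma)=A_\lambda\Sigma A_\lambda^T+(n-1)(E_\lambda\Sigma E_\lambda^T)BB^T ,
\]
so the iterates of this map on any $\Sigma\succeq0$ decay geometrically. Put $\Sigma=\sum_{i\ge0}\mathcal L_\lambda^i(BB^T)$ and $h=(n-1)E_\lambda\Sigma E_\lambda^T$. Then $\Sigma=A_\lambda\Sigma A_\lambda^T+(1+h)BB^T$, which gives
\[
(n-1)\sum_{i\ge0}(E_\lambda A_\lambda^iB)^2=\frac h{1+h}<1 .
\]
By Cauchy--Schwarz, $|S_\lambda(z)-1|^2\le1/((n-1)(z^2-1))\le1/3$ for $z\ge1+2/n$. For these $z$, which include $z_2$, we have $2/5\le S_\lambda(z)\le8/5$. This completes Eq.~\eqref{eq:three}.

Finally, $S_\lambda(z)=\det(zI-A)/\det(zI-A_\lambda)$, so $Q_{L_c}=S_0/S_{L_c}\le4$ at $z=1+2/n$. There $z-\rho\le3/n$, and Eq.~\eqref{eq:Qlow} gives $rn\sqrt{L_c/\mu}\le6$. In the same way, $Q_L(z_2)\le9$ and $z_2-\rho\le3/(2\bt)$ give $r\bt\sqrt\kappa\le9/2$. This proves (a).

From now on we assume the hypothesis of (b). Since $1/r\ge n$, it implies $\kappa>10^4$.

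\step{Proof of step 2:}
Put $\ell=\mu/4$. Take finitely many points $\zeta_j$ with $|\zeta_j|=q$, and real amplitudes $c_j$. Identify one copy of $\mathbb C$ for each $j$ with a pair of real coordinates, and let $D$ be the total number of coordinates. Define
\[
\g_k=(c_j\zeta_j^k)_j,\qquad\bar\X_k=\big((\zeta_jI-A_0)^{-1}B\,c_j\zeta_j^k\big)_j .
\]
Then $\bar\X_{k+1}=A_0\bar\X_k+B\g_k$. The three vectors
\[
\bar\w_k=C\bar\X_k,\qquad\p_k=\bar\w_k-\g_k/L,\qquad\bar\s_k=\g_k+E\bar\X_k
\]
are obtained by multiplying the $j$-th component of $\g_k$ by $-H(\zeta_j)$, $-P(\zeta_j)$ and $S_0(\zeta_j)$, respectively.

The \emph{model process} is iteration~\eqref{eq:method} on $\R^D$ with $\nabla f(\w_k)$ replaced by $\g_k+\ell(\w_k-\bar\w_k)$. If its initial mean is $\bar\X_0$, then its mean is always $\bar\X_k$. The matrix $\Sigma_k=\E(\X_k-\bar\X_k)(\X_k-\bar\X_k)^T$ obeys
\[
\Sigma_{k+1}=\mathcal L_\ell(\Sigma_k)+(n-1)q^{2k}|\bar\s_0|^2BB^T .
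\]
Choose a Gaussian initial state with mean $\bar\X_0$ and
\[
\Sigma_0=(n-1)|\bar\s_0|^2\sum_{i\ge0}q^{-2i-2}\mathcal L_\ell^i(BB^T).
\]
Then $\Sigma_k=q^{2k}\Sigma_0$. Consequently
\[
a_k^2:=\E|\w_k-\bar\w_k|^2=q^{2k}V\sum_jc_j^2|S_0(\zeta_j)|^2 ,
\]
where $V$ depends only on the method and $V\ge(n-1)\sum_iq^{-2i-2}(CA_\ell^iB)^2$.

We have $-C(zI-A_\ell)^{-1}B=H/(1+\ell H)$. At $z_1$ this is at least $1/(19\mu)$, because $H(z_1)\ge1/(9\mu)-1/L\ge1/(18\mu)$. Cauchy--Schwarz and $(z_1^2-q^2)/q^2\ge r$ now give
\begin{equation}\label{eq:V}
V\ge\frac{(n-1)r}{361\mu^2}.
\end{equation}

\step{Proof of step 3:}
For $|z|=q$ and $u\in\mathbb Z$, put
\[
\Theta_z(u)=-\re\big[P(z)(1-z^u)\big]+\tfrac\ell2V|S_0(z)|^2(1-q^u).
\]
Suppose that there are $\zeta_j$, $c_j$ and $v\in\R$ such that
\begin{equation}\label{eq:mix}
\Theta(u):=\sum_jc_j^2\Theta_{\zeta_j}(u)-v(1-q^{2u})\quad\text{satisfies}\quad\inf_{u\ne0}\frac{\Theta(u)}{1+q^{2u}}>0 .
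\end{equation}
Letting $u\to\pm\infty$ shows that
\begin{equation}\label{eq:ends}
0<v<\langle\g_0,\p_0\rangle+\ell a_0^2/2 .
\end{equation}
In particular $|\bar\w_0|^2+a_0^2>0$.

Fix $K$. For $\x=(\x^1,\dots,\x^N)\in(\R^D)^N$, let $\bar\x=\frac1N\sum_i\x^i$ and $\sd(\x)^2=\frac1N\sum_i|\x^i-\bar\x|^2$. Define
\begin{align*}
\varphi_k(\x)&=vq^{2k}+\langle\g_k,\bar\x-\p_k\rangle+\ell a_k\big(\sd(\x)-a_k/2\big),\\
|\x|_M^2&=N\big(L|\bar\x|^2+2\ell\sd(\x)^2\big),\\
f(\x)&=\min_\y\Big\{N\max\{0,\varphi_0(\y),\dots,\varphi_K(\y)\}+\tfrac12|\x-\y|_M^2\Big\}.
\end{align*}
Each $\varphi_k$ is convex because $\sd$ is a seminorm. So $f$ is a Moreau envelope, and it is convex and $M$-smooth. We have $M\preceq LI$, and $M_{ii}\le L/N+\mu/2\le L_c$ for $N\ge2\kappa$. Hence $f\in\mathcal F$. Eq.~\eqref{eq:ends} gives $\varphi_k(\mathbf 0)<0$. Therefore $f\ge0=f(\mathbf 0)$ and $\x^*=\mathbf 0$.

Let $\mathcal S_k=\{\x:\bar\x=\bar\w_k,\ \sd(\x)=a_k\}$. We claim that
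\begin{equation}\label{eq:grad}
\nabla f(\x)^i=\g_k+\ell(\x^i-\bar\w_k)\qquad(\x\in\mathcal S_k,\ 0\le k\le K).
\end{equation}
Put $\y^i=\p_k+(\x^i-\bar\x)/2$, so that $\bar\y=\p_k$ and $\sd(\y)=a_k/2$. For every $l$,
\[
\varphi_l(\y)=vq^{2k}-q^{2l}\Theta(k-l)\le vq^{2k}=\varphi_k(\y).
\]
Since $v>0$, the piece $\varphi_k$ attains the maximum at $\y$. The right side of Eq.~\eqref{eq:grad} is a subgradient of $N\varphi_k$ at $\y$, and it equals $M(\x-\y)$. So $\y$ is the minimizer in the definition of $f(\x)$, and the claim follows.

Now stack $N$ independent model processes. Run the true method on $f$ from the same initial state and with the same masks. This is the only place where we need independent coordinates. Let $N\to\infty$ with $K$ fixed; the estimates below hold in probability.

By the law of large numbers, the stacked model point at time $k$ is at distance $o(\sqrt N)$ from $\mathcal S_k$. The two sides of Eq.~\eqref{eq:grad} are $L$-Lipschitz maps that agree on $\mathcal S_k$, so they differ by $o(\sqrt N)$ at that point. One step of Eq.~\eqref{eq:method} is Lipschitz in the state, with a constant independent of $N$. By induction on $k\le K$, the true and model states differ by $o(\sqrt N)$. Hence the true query point satisfies
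\[
|\w_K|^2/N\longrightarrow q^{2K}(|\bar\w_0|^2+a_0^2).
\]
The quantity $\E|\X_0|^2/N$ depends on neither $N$ nor $K$. By Fatou's lemma there is $c>0$, independent of $K$, such that $\E|\w_K|^2>cq^{2K}\E|\X_0|^2$ for large $N$. Some realization of $\X_0$ satisfies the same strict inequality. It is nonzero because the zero state is fixed. So Eq.~\eqref{eq:mix} implies the conclusion of (b).

\step{Proof of step 4:}
Suppose that Eq.~\eqref{eq:mix} has no solution. Consider the continuous functions on the compact space $(\mathbb Z\setminus\{0\})\cup\{\pm\infty\}$. The functions $\Theta(u)/(1+q^{2u})$ form a convex cone in this space, and it misses the open cone of strictly positive functions. By the Hahn--Banach theorem, some nonzero positive measure is nonpositive on the first cone.

Write its masses as $\nu_u(1+q^{2u})$ at $u$ and $\nu_\pm$ at $\pm\infty$. Put
\[
\Psi(z)=\nu_-+\sum_{u\ne0}\nu_u(1-z^u),\qquad1\le|z|\le q^2 .
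\]
Then $\Psi(1)=\nu_-$. Since $v$ can have either sign, $\Psi(q^2)=\nu_+$. Testing on $\Theta_z$ gives
\begin{equation}\label{eq:fdi}
\re[P(z)\Psi(z)]\ge\tfrac\ell2V|S_0(z)|^2\,\Psi(q)\qquad(|z|=q).
\end{equation}
Moreover, $2\Psi(q)=\nu_-+\nu_++\sum_u\nu_u(1-q^u)^2>0$. As $\Psi(x)$ is concave in $\log x$, it is positive on $(1,q^2)$. So $\Psi$ is a positive multiple of $1-\chi$, where $\chi$ is a Laurent series with nonnegative coefficients and $\chi(x)<1$ on $(1,q^2)$. On the annulus $1<|z|<q^2$ we can therefore write
\[
-\log(1-\chi(z))=\sum_{i\ge1}\frac{\chi(z)^i}i=\Lambda_-(1/z)+\Lambda_0+\Lambda_+(z),
\]
where $\Lambda_\pm$ are power series without constant term.

We use the Wiener--Hopf factorization for random walks~\cite[Ch.~XVIII.3]{Feller}. It states that if a Laurent series has nonnegative coefficients with sum less than one, then the corresponding series $1-e^{-\Lambda_\pm}$ have nonnegative coefficients. (They generate the strict ladder heights of the killed walk.) We apply this to $\chi(qz)$; rescaling the variable does not change any signs. It follows that $e^{-\Lambda_-(t)}$ and $e^{-\Lambda_+(q^2t)}$ are positive, nonincreasing and concave on $0\le t<1$. For such a function, the ratio to $1-t$ is nondecreasing.

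Let $\phi(z)$ and $\psi(z)$ be these two functions at $t=1/z$, scaled so that $\phi(q)=\psi(q)=1$. They are analytic and nonzero for $|z|>1$, including at $\infty$. We have shown that
\begin{equation}\label{eq:wh}
\Psi=\Psi(q)\,\phi\,\overline\psi\quad\text{on }|z|=q,\qquad1\le\phi(z),\psi(z)\le\frac{z-1}r\quad\text{for real }z\ge q .
\end{equation}

\step{Proof of step 5:}
Put $Z=P\phi/\psi$. By Eqs.~\eqref{eq:fdi} and~\eqref{eq:wh},
\[
\re Z\ge\tfrac\ell2V|S_0/\psi|^2
\]
on $|z|=q$. The left side is harmonic and the right side is subharmonic outside this circle, so the inequality holds there too. At $z_2$ it gives
\begin{equation}\label{eq:key}
\tfrac\ell2VS_0(z_2)^2\le Z(z_2)\psi(z_2)^2=\frac{P(z_2)^2\phi(z_2)^2}{Z(z_2)} .
\end{equation}
We have $q<z_1\le z_2$. Eqs.~\eqref{eq:harnack}, \eqref{eq:three} and~\eqref{eq:wh} give
\[
Z(z_2)\ge r\bt\,Z(z_1)\ge\frac{r\bt\,P(z_1)}2\ge\frac{r\bt}{18\mu},\qquad\phi(z_2)\le\frac1{r\bt}.
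\]
Substituting these bounds and Eqs.~\eqref{eq:three} and~\eqref{eq:V} into Eq.~\eqref{eq:key}, we obtain
\[
\frac\mu8\cdot\frac{(n-1)r}{361\mu^2}\cdot\frac4{25}\le\frac{81}{L^2}\cdot\frac{18\mu}{(r\bt)^3}.
\]
Thus $r^4n\bt^3\kappa^2\le10^8$, contrary to the hypothesis of (b). So Eq.~\eqref{eq:mix} has a solution, and Theorem~\ref{th:low} is proved.

The conclusion of (b) is incompatible with any rate on $\mathcal F$. Combining this with (a) gives Corollary~\ref{cor:low}. \hfill$\square$

\subsection{AASCD}\label{sec:paascd}
The bound $P(z_2)\le9/L$ used only expected states on the functions $\frac\lambda{2d}(\sum_ix_i)^2$. It therefore holds in both schemes. In Eq.~\eqref{eq:aascd},
\[
\x_{k+1}-\z_{k+1}=(1-\theta)(\x_k-\z_k)-(1-n\theta)(\z_{k+1}-\z_k).
\]
So $1-\alpha\mu$ and $1-\theta$ are eigenvalues of $A_0$, and $r^2\le\alpha\mu\theta$. The same identity gives
\[
H(z)=\frac{\alpha\,(a(z-1)+\theta)}{z^\tau(z-1+\alpha\mu)(z-1+\theta)},\qquad a=1-\pi(1-n\theta)\ge n\theta .
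\]
Both $\alpha\mu$ and $\theta$ are at most $1/n\le1/(2\bt)$, and $z_2^\tau\le3$. Hence $8/L\ge H(z_2)\ge\alpha\theta n\bt/7$. This gives $r^2\le56/(n\bt\kappa)$, which proves Theorem~\ref{th:aascd}. \hfill$\square$

\subsection{MMC}\label{sec:pup}
In this section hidden constants do not depend on $c_0$. Put $t=\rho/z$, $s=1-t$ and $D_\omega=s/(s+\omega)$. The accumulator $\I_\omega$ has transfer function $1/(s+\omega)$. So lines 2--4 of Algorithm~\ref{alg} have transfer function $-H$, where
\begin{equation}\label{eq:H}
\begin{gathered}
H=t^{\bt}\,\frac{\psi Z}\phi,\qquad\psi=1+\sum_{j=0}^J2^jD_{\omega_j},\qquad\phi=\frac{\omega_*(s+2r)}{s+\omega_*}=2r+(\omega_*-2r)D_{\omega_*},\\
Z=Y+\sum_{j=0}^J\frac{(3/4)^j\beta}{s+\omega_j}+\frac\beta{s+\omega_*},\qquad Y=\frac\beta{s+r}.
\end{gathered}
\end{equation}
The normalization is $H=1/\mu$ at $z=1$, that is, at $s=r$. Since $r\le c_0\omega_0$, it gives $\beta\asymp r^2/\mu$. With $\delta=\beta/\omega_0$, Eq.~\eqref{eq:par} yields
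\begin{equation}\label{eq:small}
n\beta=c_0\delta,\qquad\delta nL_c\lesssim c_0^3,\qquad\delta L\lesssim c_0^2\,2^J\omega_* .
\end{equation}

Let $(A_0,B,C)$ be the realization of $-H$ given by the buffers and pending points. The eigenvalues of $A_0$ are $0$ and numbers $\rho/(1+\omega)<\rho$. Put $A=A_0-\mu BC$, $E=\mu C$ and $e=-\mu(I-A_0)^{-1}B$. Then Eqs.~\eqref{eq:method} and~\eqref{eq:struct} hold, so the method is stationary with delay $\tau$.

The method uses $f$ only through $\nabla F$, and it commutes with translations. So we may assume that $\x^*=\mathbf 0$, $f(\mathbf 0)=0$ and $\nabla f(\mathbf 0)=\mathbf 0$. We replace $M$ by $M+\mu I$, which makes it invertible and at most doubles $L$ and $L_c$. Put
\[
\g_k=\nabla f(\w_k),\qquad\bxi_k=(\bet_k-\mathbf 1)\odot(\g_k+\mu\w_k).
\]
Sequences vanish for $k<0$, and we use the inner product $\langle\x,\y\rangle=\sum_k\rho^{-2k}\E\langle\x_k,\y_k\rangle$ with norm $\|\cdot\|$. The operator $t$, given by $(t\x)_k=\rho\x_{k-1}$, is then an isometry, and Parseval's identity holds on $|t|=1$. Integrals and $L^p$ norms of filters refer to normalized arc length on this circle.

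The method is the case $\vartheta=1$ of
\begin{equation}\label{eq:loop}
\w=\w^0-\vartheta H(\g+\bxi),\qquad0<\vartheta\le1,
\end{equation}
with $\w_k^0=CA_0^k\X_0$. We allow any $\w^0$ of finite norm such that $\w_k^0$ is determined by the masks before time $k$. The $\bxi_k$ are martingale differences. So, for every bounded scalar filter $U$ and with $\sigma=\|\g+\mu\w\|$, both schemes give
\begin{equation}\label{eq:noise}
\|U\bxi\|^2\le n\|U\|_2^2\sigma^2,\qquad\|M^{1/2}U\bxi\|^2\le2nL_c\|U\|_2^2\sigma^2 .
\end{equation}

\step{Outline of the Proof:}\\
Step 1: We estimate $H$, the multiplier $\Psi=\phi\overline\psi$ and the remainder $R=\Psi H-Y$ on $|t|=1$.\\
Step 2: If $\|\w\|<\infty$, convexity gives $\langle\g,\Psi(\w-M^{-1}\g)\rangle\ge0$.\\
Step 3: If $\|\w\|<\infty$, then $\|\w\|\le\Gamma_0\|\w^0\|/\vartheta$, where $\Gamma_0=(n\kappa)^{O(1)}$.\\
Step 4: We remove the condition $\|\w\|<\infty$ and obtain Theorem~\ref{th:up}.

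\step{Proof of step 1:}
On the circle, $\re s\ge0$ and $x:=|s|\asymp|\arg t|$. For $a,b>0$ we have $|s+a|\asymp x+a$, $|D_a|\le\min\{1,x/a\}$, and
\begin{equation}\label{eq:elem}
\re\frac1{s+a}\ge\frac a{(x+a)^2},\qquad\re D_a\ge\frac{x^2}{(x+a)^2},\qquad\re(D_a\overline{D_b})\ge\frac{x^2(x^2+ab)}{(x+a)^2(x+b)^2}.
\end{equation}
Let $j=j(x)$ be the largest index at most $J$ with $\omega_j\le x$, or $0$ if there is none. Summing geometric series gives
\[
1\le|\psi|\asymp2^j,\qquad|\psi-1|\le\frac{3x}{\omega_0},\qquad|Z|\lesssim\frac\beta{r+x},\qquad|\phi|\asymp\min\{r+x,\omega_*\}.
\]
For $j\ge1$ we have $2^j\le\min\{x,\omega_*\}/\omega_0$. So $|\psi/\phi|\lesssim1/r$ for all $x$, and
\begin{equation}\label{eq:Hb}
\mu|H|\lesssim r/(r+x).
\end{equation}

When $\Psi$ is expanded using Eq.~\eqref{eq:H}, every term has nonnegative real part. Keeping only the term containing $D_{\omega_*}\overline{D_{\omega_j}}$, we get
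\begin{equation}\label{eq:Psi}
\re\Psi\ge0,\qquad\re\Psi\gtrsim2^j\omega_j\quad(x\ge\omega_0),\qquad\re\Psi\gtrsim2^J\omega_*\quad(x\ge\omega_*).
\end{equation}
Next, write
\[
R=(|\psi|^2-1)Y+|\psi|^2(Z-Y)+(t^{\bt}-1)|\psi|^2Z .
\]
The first two terms have nonnegative real part. For $x\le\omega_*$, the second has real part $\gtrsim\delta$. To see this, use the summand of $Z$ with index $j+1$ if $j<J$, and the last summand if $j=J$. The third term has modulus $\lesssim\bt4^J\beta\le c_0\delta$, because $|t^{\bt}-1|\le\bt x$. For $x\ge\omega_*$, Eqs.~\eqref{eq:small} and~\eqref{eq:Psi} give $\re\Psi/L\gtrsim\delta$. Hence, for small $c_0$,
\begin{equation}\label{eq:pos}
\re R+\frac{\re\Psi}{4L}\gtrsim\delta\qquad\text{on the whole circle.}
\end{equation}
The same estimates give $|R|\lesssim\delta$ for $x\le\omega_0$, and $|R|\lesssim4^j\beta/x$ for $x>\omega_0$. Therefore
\begin{equation}\label{eq:int}
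n\int_{x\le\omega_0}|R|^2\lesssim c_0\delta^2,\qquad\int_{x>\omega_0}\frac{|R|^2}{\re\Psi}\lesssim\sum_{j=0}^J\frac{16^j\beta^2}{2^j\omega_j^2}=\delta^2\sum_{j=0}^J\Big(\frac89\Big)^j\lesssim\delta^2 .
\end{equation}

\step{Proof of step 2:}
We have $D_a=1-\sum_{u\ge0}\pi_u^at^u$, where $\pi_u^a=a(1+a)^{-u-1}$ is a decreasing probability sequence. For $u>0$, the coefficient of $t^u$ in $D_a\overline{D_b}$ is $-\pi_u^a+\sum_{i\ge0}\pi_{u+i}^a\pi_i^b\le0$. The case $u<0$ is symmetric. So the Laurent series $\Psi(t)=\sum_u\Psi_ut^u$ has $\Psi_u\le0$ for $u\ne0$.

Regard $\phi$ and $\psi$ as functions of $s$. The series converges at $t=\rho^{\pm1}$, with values $\Psi(\rho)=\phi(r)\psi(-r/\rho)$ and $\Psi(1/\rho)=\phi(-r/\rho)\psi(r)$. Both are nonnegative, because $r\le c_0\omega_0$ and $r/\rho\le2r$.

Put $\p=\w-M^{-1}\g$ and
\[
b_k=f(\w_k)-\tfrac12|\g_k|_{M^{-1}}^2,\qquad b_k^*=\langle\g_k,\p_k\rangle-b_k .
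\]
A convex $M$-smooth function satisfies
\[
f(\y)\ge f(\x)+\langle\nabla f(\x),\y-\x\rangle+\tfrac12|\nabla f(\y)-\nabla f(\x)|_{M^{-1}}^2 .
\]
Applied to the points $\mathbf 0$, $\w_k$ and $\w_l$, this gives $b_k,b_k^*\ge0$ and $\langle\g_k,\p_l\rangle\le b_k^*+b_l$. Let $b=\sum_k\rho^{-2k}\E b_k$ and $b^*=\sum_k\rho^{-2k}\E b_k^*$. Then $\langle\g,t^u\p\rangle\le\rho^ub^*+\rho^{-u}b$, with equality for $u=0$. It follows that
\[
\langle\g,\Psi\p\rangle\ge\Psi(\rho)b^*+\Psi(1/\rho)b\ge0 .
\]

\step{Proof of step 3:}
By Eq.~\eqref{eq:Hb}, $\mu\|H\|_\infty\lesssim1$ and $n\mu^2\|H\|_2^2\lesssim nr\le c_0^2$. Eqs.~\eqref{eq:loop} and~\eqref{eq:noise} then give $\mu\|\w\|\lesssim\mu\|\w^0\|+\|\g\|+c_0\sigma$. Hence
\begin{equation}\label{eq:sigma}
\sigma+\mu\|\w\|\lesssim\|\g\|+\mu\|\w^0\| .
\end{equation}
Put $\mathcal D=\langle\g,\Psi M^{-1}\g\rangle\ge0$. By step 2, Eq.~\eqref{eq:loop} and $\vartheta\le1$,
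\begin{equation}\label{eq:energy}
\langle\g,Y(\g+\bxi)\rangle+\langle\g,R\g\rangle+\langle\g,R\bxi\rangle+\mathcal D\le\langle\g,\Psi\w^0\rangle/\vartheta .
\end{equation}
We bound the terms on the left in turn. The filter $Y$ is causal, it has $\re Y\ge0$, and its constant coefficient is $\beta/(1+r)$. Since $\bxi_k$ has conditional mean zero,
\[
\langle\g,Y(\g+\bxi)\rangle\ge-\langle\bxi,Y(\g+\bxi)\rangle=-\frac\beta{1+r}\|\bxi\|^2\ge-c_0\delta\sigma^2 .
\]
By Eq.~\eqref{eq:pos} and $M\preceq2LI$,
\[
\langle\g,R\g\rangle+\mathcal D/2\gtrsim\delta\|\g\|^2 .
\]
For the remaining term, split the circle at $x=\omega_0$. Apply Cauchy--Schwarz on each part, with the weight $(\re\Psi)M^{-1}$ on $x>\omega_0$. Eqs.~\eqref{eq:noise} and~\eqref{eq:int} give
\[
|\langle\g,R\bxi\rangle|\lesssim\sqrt{c_0}\,\delta\|\g\|\sigma+\sqrt{\mathcal D}\,\delta\sqrt{nL_c}\,\sigma .
\]
By Eq.~\eqref{eq:small}, $|\langle\g,R\bxi\rangle|$ is therefore at most $\mathcal D/2+O(\sqrt{c_0})\,\delta(\|\g\|^2+\sigma^2)$. So Eq.~\eqref{eq:energy} yields
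\[
\delta\|\g\|^2\lesssim\sqrt{c_0}\,\delta(\|\g\|^2+\sigma^2)+\|\Psi\|_\infty\|\g\|\|\w^0\|/\vartheta .
\]
Insert Eq.~\eqref{eq:sigma} and fix $c_0$ small enough. We obtain the claim of step 3 with $\Gamma_0\asymp1+\|\Psi\|_\infty/(\mu\delta)$. This is polynomial in $n\kappa$, since $\|\Psi\|_\infty\lesssim\sqrt n$ and $\mu\delta\gtrsim r^2$.

\step{Proof of step 4:}
Let $\|\cdot\|_K$ be the norm restricted to times at most $K$. The map $\mathcal N(\w)=H(\g+\bxi)$ is strictly causal. It satisfies $\|\mathcal N(\w)\|_K\le\Gamma_1\|\w\|_K$ for some $\Gamma_1\ge1$ independent of $K$. Call $\vartheta$ good if Eq.~\eqref{eq:loop} gives $\|\w\|<\infty$ for every allowed $\w^0$. Then $\vartheta_0=1/(2\Gamma_1)$ is good.

Suppose that $\vartheta\ge\vartheta_0$ is good. Applying step 3 to a truncated input gives $\|\w\|_K\le(\Gamma_0/\vartheta_0)\|\w^0\|_K$. A solution for the parameter $\vartheta'$ is a solution for $\vartheta$ with input $\w^0-(\vartheta'-\vartheta)\mathcal N(\w)$. If $|\vartheta'-\vartheta|\le\vartheta_0/(2\Gamma_0\Gamma_1)$, this bounds $\|\w\|_K$ uniformly in $K$, so $\vartheta'$ is good. After finitely many such moves we reach $\vartheta=1$. Thus the method satisfies $\|\w\|\le\Gamma_0\|\w^0\|$.

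The state obeys $\X_{k+1}=A_0\X_k+B(\g_k+\bxi_k)$, and $A_0$ has spectral radius less than $\rho$. So $\|\w^0\|$, and then $\|\X\|$, are at most constant multiples of $|\X_0|$. The constants do not depend on $f$ or $d$. This proves the rate.

Finally, after the translation, the zero start becomes the steady state for the constant input $\mu\x^*$, where $\x^*$ is the original minimizer. If $H=\sum_ih_iz^{-i}$, then $\w_k^0=-\mu\x^*\sum_{i\ge1}h_{k+i}$. Hence
\[
\|\w^0\|\le\mu|\x^*|\,\|H\|_2\sum_{i\ge1}\rho^i\lesssim|\x^*|/\sqrt r ,
\]
which gives the last claim of Theorem~\ref{th:up}. \hfill$\square$

\subsection{Quadratic Functions}\label{sec:pquad}
We keep the notation of Section~\ref{sec:pup}, now with $\psi=1$ and three summands in $Z$. We still have $\beta\asymp r^2/\mu$, and Eq.~\eqref{eq:Hb} holds. So does Eq.~\eqref{eq:sigma}, in each norm $\|\cdot\|_K$. The new value of $r$ gives $\beta L\lesssim c_0^2\omega_*^2$ and $\delta nL_c\lesssim c_0^3$.

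For $0<\lambda\le L$, put
\[
G=t^{\bt}Z+\frac\phi\lambda,\qquad T_\lambda=\frac{\lambda H}{1+\lambda H}=1-\frac\phi{\lambda G}.
\]
On the circle, $|(t^{\bt}-1)Z|\le3\bt\beta\le3c_0\beta/\omega_*$. By Eq.~\eqref{eq:elem}, this is at most $\re(\beta/(s+\omega_*))$ for $x\le\omega_*$, and at most $\re\phi/L$ for $x\ge\omega_*$. Hence
\begin{equation}\label{eq:G}
\re G\ge\beta\omega_0/(x+\omega_0)^2 .
\end{equation}
So $1/G$ is analytic in the disc, it has positive real part, and it is bounded uniformly in $\lambda$.

Let $y=C_1\sqrt{\beta\lambda}$ for a large absolute constant $C_1$. For small $c_0$ we have $y\le\omega_*$. Where $r+x\ge y$, the bounds on $Z$ and $\phi$ give $\lambda|H|\le y/(2(r+x))$. This part of the circle contributes $O(y)$ to $\|T_\lambda\|_2^2$.

On the rest of the circle, $|\phi|\lesssim y$. The Poisson formula at $t=1-y$, where $G\ge y/(2\lambda)$, gives $\int_{x\le y}\re(1/G)\lesssim\lambda$. Using $|G|^{-2}=\re(1/G)/\re G$ and Eq.~\eqref{eq:G}, we obtain
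\[
\|T_\lambda\|_2^2\lesssim y+\frac{y^2}{\lambda^2}\cdot\frac{(y+\omega_0)^2}{\beta\omega_0}\cdot\lambda\lesssim\omega_0+\delta\lambda .
\]

Along an eigenvector of $\nabla^2f$ with eigenvalue $\lambda>0$, we have $\g=(\phi/G)\w^0-T_\lambda\bxi$. For $\lambda=0$ that component of $\g$ vanishes. Sum over the eigenvectors, and use $\nabla^2f\preceq M$ and the orthogonality of the $\bxi_k$. The squared norm of the noise term up to time $K$ is
\[
\lesssim\omega_0\|\bxi\|_K^2+\delta\|M^{1/2}\bxi\|_K^2\lesssim c_0\|\g+\mu\w\|_K^2 .
\]
By Eq.~\eqref{eq:sigma}, it can be absorbed for small $c_0$. So $\|\w\|_K\le\Gamma_2\|\w^0\|$, with $\Gamma_2$ independent of $K$, $f$ and $d$. The bound on the state follows as in step 4 of Section~\ref{sec:pup}. This proves Theorem~\ref{th:quad}. Together with Theorem~\ref{th:low}(a), Corollary~\ref{cor:low} and Theorem~\ref{th:up}, it gives Corollary~\ref{cor:tight}. \hfill$\square$

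\end{document}
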